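\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\RR{\mathbb{R}}
\def\FF{\mathbb{F}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\cN{\mathcal{N}}
\def\cV{\mathcal{V}}
\def\cW{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\newcommand{\nF}[1]{\|#1\|_{\rm F}}
\newcommand{\nO}[1]{\|#1\|_{\rm op}}

\begin{document}
\title{Failure of the Contractive Projection Property for Tensor Rank, with Consequences for Projected Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask whether the canonical polyadic (CP) rank of a tensor has the contractive projection property, the law of diminishing returns on which Chen, Raskutti and Yuan base their analysis of non-convex projected gradient descent. The property holds with an absolute constant for sparsity, matrix rank and Tucker rank. We show that for CP rank it fails as badly as possible. There are third order tensors of rank $t$ whose best approximation error barely changes over a range of ranks proportional to $t$, and then drops to zero at the last step. The best constant for ranks up to $t$ is therefore of the trivial order $\sqrt t$. The property also fails in its simplest case. A matrix of rank $t$ is always within relative distance $t^{-1/2}$ of a matrix of smaller rank, but we construct tensors for which this distance is at least of order $t^{-7/15}$. In the other direction, we prove that the distance always tends to zero with $t$, uniformly in the dimensions. As a consequence, projected gradient descent with exact projections converges at every condition number $\kappa$ once the rank is over-specified by an amount that does not depend on the dimensions, but the factor of order $\kappa^2$ that suffices for matrices is not enough.
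\end{abstract}

\section{Introduction}

Projected gradient descent (PGD) onto a non-convex set is a standard way to fit sparse and low-rank models in high dimensions. See, e.g., \cite{JTK14} and \cite{LB18}. Its analysis rests on a law of diminishing returns. The successive terms in the best approximation of a matrix decrease in size, so the last of $k$ terms accounts for at most a share $1/k$ of the squared error that these terms remove. For this reason a loss with condition number $\kappa$ can be handled by over-specifying the rank by a factor of order $\kappa^2$.

\cite{CRY16} turned this law into an axiom, the \emph{contractive projection property}, and built on it a general framework for low-rank tensor regression. They verified the axiom for two notions of rank based on slices and for the Tucker rank. The most basic notion, the CP rank, satisfies their other axiom and appears in their simulations, but it is absent from their theory. One obvious obstacle is that the projection is NP-hard to compute \citep{HL13}. We set computation aside and ask whether the property itself is true for CP rank.

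Approximation in CP rank is known to differ from the matrix case in several ways. Best approximations need not exist \citep{dSL08}, and they cannot in general be found by truncating a decomposition \citep[see, e.g.,][]{VNVM14}. Neither fact says how the errors at different ranks compare. The closest quantitative result that we know is due to \cite{EU21}, who showed that the largest relative distance from a real order-$N$ tensor of border rank two to the tensors of rank one is $\{1-(1-1/N)^{N-1}\}^{1/2}$. This is within a constant factor of the matrix value. For general $t$, we are not aware of any dimension-free bound on the largest relative distance from rank $t$ to rank $t-1$ that improves in order on the lower bound $t^{-1/2}$, which comes from matrices, or on the trivial upper bound $1$.

Our first contribution is a negative answer that is sharp up to a constant. For ranks up to $t$, the best constant in the contractive projection property is of order $\sqrt t$, and the constant $\sqrt t$ holds for every nested family of sets. Our second contribution concerns the special case of the property that matters for PGD, in which the error is compared with the norm of the tensor. Here we prove a lower bound of order $t^{-7/15}$ along a sequence of ranks, and an upper bound of order $(\log\log t)^{-1/2}$. Both translate into statements about PGD. We do not determine the true rate in this special case, and the gap between the two bounds is wide.

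The difficulty in the lower bounds is that an approximating tensor may have huge terms that nearly cancel. Robust versions of Kruskal's uniqueness theorem assume that the terms are bounded \citep{BCV14}. Other results exclude such cancellation near tensors that have a well-behaved decomposition \citep[see, e.g.,][]{EDL21,BL26}, whereas our examples are built from cancellation. Our main tool is an identification lemma that allows extra terms and needs no bound on their size. Its proof uses the theory of influences for Boolean functions.

The rest of the paper proceeds as follows. Section~\ref{SecBackground} fixes the notation and recalls the algorithm, and Section~\ref{SecMain} states the main results. Section~\ref{SecExamples} presents the identification lemma and the two constructions. Proofs are collected in Section~\ref{SecProofs}.

\section{Methodology}
\label{SecBackground}

All tensors are real. We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, $\|\cdot\|$ for the Euclidean norm of a vector, and $\nF{\cdot}$ and $\nO{\cdot}$ for the Frobenius and operator norms. For a linear subspace $\cE$, the orthogonal projections onto $\cE$ and its complement are $P_\cE$ and $P_\cE^\perp$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We have not tried to optimize them.

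\subsection{Background on tensor rank}

The CP rank, or simply the rank, of $A\in\RR^{d_1\times\cdots\times d_N}$ is the least number of tensors $u_1\otimes\cdots\otimes u_N$ that sum to $A$. We write $\mathcal M_n(A)$ for the mode-$n$ matricization. When $N=3$, the \emph{slices} of $A$ are the $d_2\times d_3$ matrices $A_{j\cdot\cdot}$. Such a tensor has rank at most $s$ if and only if its slices lie in the span of at most $s$ rank-one matrices $y_j\otimes z_j$. We may take these matrices to be linearly independent, with unit vectors $y_j$ and $z_j$. We then call them a \emph{spanning family} for $A$.

\subsection{Constraint sets and approximation errors}

The set of tensors of rank at most $t$ need not be closed, so we work with
$$
\Theta(t)=\overline{\{A\in\RR^{d_1\times\cdots\times d_N}:\ {\rm rank}(A)\le t\}},
\qquad
\sigma_t(Z)=\min_{A\in\Theta(t)}\nF{Z-A}.
$$
The sets $\Theta(t)$ are nested symmetric cones, and $\Theta(t_1)+\Theta(t_2)\subset\Theta(t_1+t_2)$. The function $\sigma_t$ is $1$-Lipschitz and $\sigma_0(Z)=\nF Z$. The errors $\sigma_t(Z)$ do not change if $Z$ is padded with zeros or tensored with a unit vector. Lower bounds for $N=3$ therefore hold for all $N\ge3$.

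\subsection{The PGD iteration}

Given a loss $f$, a rank $t$, a step size $\eta$ and a starting point $\widehat T_0\in\Theta(t)$, the algorithm computes
\begin{equation}
\label{EqnPGD}
\widehat T_{k+1}=P_{\Theta(t)}\big(\widehat T_k-\eta\nabla f(\widehat T_k)\big),
\end{equation}
where $P_{\Theta(t)}$ returns any nearest point of $\Theta(t)$.

\section{Main Results}
\label{SecMain}

In this section we first settle the contractive projection property, then study its simplest case, and finally draw the consequences for PGD.

\subsection{The contractive projection property}

The following is Definition 2 of \cite{CRY16} for a scalar index.

\paragraph{Definition 1.} Operators $Q_{\Theta(t)}$ with values in $\Theta(t)$ satisfy CPP$(\delta)$ if, for all $t_1<t_2<t_0$, $Y\in\Theta(t_1)$ and $Z\in\Theta(t_0)$,
$$
\nF{Q_{\Theta(t_2)}(Z)-Z}\le\delta\Big(\frac{t_0-t_2}{t_0-t_1}\Big)^{1/2}\nF{Y-Z}.
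$$

Such operators exist if and only if
\begin{equation}
\label{EqnCPP}
\sigma_{t_2}^2(Z)\le\delta^2\,\frac{t_0-t_2}{t_0-t_1}\,\sigma_{t_1}^2(Z)\qquad\text{for all }Z\in\Theta(t_0).
\end{equation}
For matrices this holds with $\delta=1$. In particular, a matrix of rank $t$ satisfies $\sigma_{t-1}^2\le\sigma_{t-k}^2/k$. For tensors the factor $1/k$ disappears.

\begin{theorem}
\label{ThmStagnation}
There are constants $c,C>0$ such that, for every sufficiently large even $t$ and every $1\le k\le ct$, some $Z\in\RR^{2t\times2t\times2t}$ of rank $t$ satisfies
$$
\sigma_{t-1}^2(Z)\ \ge\ \Big(1-\frac{Ck}{t}\Big)\,\sigma_{t-k}^2(Z)\ >\ 0 .
$$
\end{theorem}

Fix $N\ge3$, and let $\delta_t$ be the least $\delta$ for which \eqref{EqnCPP} holds in all dimensions and for all $t_0\le t$. Since $\sigma_{t_2}\le\sigma_{t_1}$, we have $\delta_t\le\sqrt t$. Taking $k$ to be a small multiple of $t$ in Theorem~\ref{ThmStagnation}, we conclude that for all large $t$,
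$$
c\sqrt t\ \le\ \delta_t\ \le\ \sqrt t .
$$
Thus no projection, exact or approximate, improves on the trivial constant by more than a bounded factor.

\subsection{The cost of removing the last terms}

The tensors in Theorem~\ref{ThmStagnation} have a norm much larger than $\sigma_{t-k}$. One might therefore hope that \eqref{EqnCPP} survives when $t_1=0$. This would give $\sigma_{t-1}(Z)\le\delta t^{-1/2}\nF Z$ for all $Z\in\Theta(t)$. It is also false.

\begin{theorem}
\label{ThmLower}
Let $q$ be a sufficiently large prime and $t=q^5$. Then some $Z\in\RR^{2t\times2t\times2t}$ of rank $t$ satisfies
$$
\sigma_{t-1}(Z)\ \ge\ c\,t^{-7/15}\,\nF Z .
$$
\end{theorem}

A weak law of diminishing returns does hold. It cannot be proved by deleting the smallest term of a decomposition, because every term may be far larger than $Z$.

\begin{theorem}
\label{ThmUpper}
Let $N\ge2$ and $r,M\ge1$ be integers, and suppose that $t\ge(2r)^{N^M}$. Then every order-$N$ tensor $Z\in\Theta(t)$, of any dimensions, satisfies
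$$
\sigma_{t-r}^2(Z)\ \le\ \frac{N4^N}{M}\,\nF Z^2 .
$$
In particular, $\sigma_{t-1}(Z)\le C_N(\log\log t)^{-1/2}\nF Z$ for $t\ge3$, where $C_N$ depends only on $N$.
\end{theorem}

\subsection{Convergence of PGD and comparison to the matrix case}

We use the usual condition on the loss \citep[see, e.g.,][]{JTK14}.

\paragraph{Definition 2.} A twice continuously differentiable function $f$ satisfies the restricted strong convexity and smoothness condition $RSCS(\Theta,C_l,C_u)$, where $0<C_l\le C_u$, if
$$
C_l\nF B^2\le\langle B,\nabla^2f(A)B\rangle\le C_u\nF B^2\qquad\text{for all }A,B\in\Theta.
$$
We write $\kappa=C_u/C_l$.

\begin{theorem}
\label{ThmPGDUpper}
For each $N$ there is a constant $C_N$ such that the following holds in all dimensions. Suppose that $f$ satisfies $RSCS(\Theta(4t),C_l,C_u)$ and that $t\ge(4r)^{\exp(C_N\kappa^3)}$. Then for every $T\in\Theta(r)$ and every starting point, the iteration \eqref{EqnPGD} with $\eta=1/C_u$ satisfies
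$$
\nF{\widehat T_K-T}\le\Big(1-\frac1{2\kappa}\Big)^K\nF{\widehat T_0-T}+\frac4{C_l}\sup_{A\in\Theta(2t),\ \nF A\le1}\langle\nabla f(T),A\rangle .
$$
\end{theorem}

The rank required here is enormous. The point is that it does not depend on the dimensions or on how well $T$ is conditioned. For matrices a rank of order $\kappa^2r$ suffices \citep{JTK14}, and \cite{LB18} showed that this order is sharp for hard thresholding. For CP rank it is not enough, even when $r=1$ and there is no noise.

\begin{theorem}
\label{ThmPGDLower}
Let $q$ be a sufficiently large prime, $t=q^5$ and $\kappa\ge Ct^{7/15}$. There are a third order tensor $T$ of rank one, a loss $f(A)=\frac12\langle A-T,\Sigma(A-T)\rangle$ with $\kappa^{-1}I\preceq\Sigma\preceq I$, and a starting point $\widehat T_0\in\Theta(t)$ such that, for every step size $0<\eta<2$ and every $K$,
$$
\widehat T_K=\widehat T_0\qquad\text{and}\qquad\nF{\widehat T_K-T}\ge\nF T .
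$$
\end{theorem}

This $f$ is the least-squares loss of a noiseless regression whose design has Gram matrix $\Sigma$. So PGD with exact projections, started at a suitable point, can stall at a rank of order $\kappa^{15/7}$.

\section{Specific tensors without diminishing returns}
\label{SecExamples}

Both constructions start from unit vectors $b_i,c_i$, $1\le i\le t$, for which the matrices $p_i=b_i\otimes c_i$ are linearly dependent. Let $g_1,\ldots,g_t$ be orthonormal vectors in new coordinates of the space that contains the $b_i$. Define
$$
\cV=\spn\{p_i\},\qquad
\cN=\Big\{x\in\RR^t:\sum_ix_ip_i=0\Big\},\qquad
H(x)=\sum_ix_i\,g_i\otimes c_i,\qquad
\cH=H(\cN).
$$
The map $H$ is an isometry and $\cH\perp\cV$, so $\cE_*=\cV\oplus\cH$ has dimension $t$. For $x\in\cN$ and $\eta>0$,
$$
\sum_ix_i\,(b_i+\eta g_i)\otimes c_i=\eta H(x).
$$
Letting $\eta\to0$ shows that
\begin{equation}
\label{EqnBorder}
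\text{every tensor whose slices lie in }\cE_*\text{ belongs to }\Theta(t).
\end{equation}
This way of turning a linear dependency into a free slice is classical \citep[see, e.g.,][]{Sch81,BL14}. Our task is to find dependencies that no nearby configuration with fewer terms can imitate.

\subsection{Identifying the terms of an approximation}

\paragraph{Definition 3.} The unit vectors $(b_i,c_i)$ are \emph{$(\Lambda,L,\epsilon)$-incoherent} if $\sum_ib_ib_i^\top\preceq\Lambda I$, if $\sum_{i\in S}b_ib_i^\top\preceq(1+\epsilon)I$ whenever $|S|\le L$, and if the same two conditions hold for the $c_i$.
\medskip

Given matrices $y_j\otimes z_j$, $1\le j\le s$, with unit factors, we refer to them as \emph{terms}. For a set $J$ of terms, let $\cE_J$, $\cB_J$ and $\cC_J$ be the spans of the $y_j\otimes z_j$, the $y_j$ and the $z_j$ over $j\in J$. We say that term $j$ is \emph{near} index $i$ if $\langle y_j,b_i\rangle^2\ge0.98$ and $\langle z_j,c_i\rangle^2\ge0.98$.

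\begin{lemma}
\label{LemMatch}
There is an absolute constant $\epsilon\in(0,0.01)$ with the following property. Suppose that $(b_i,c_i)$ are $(\Lambda,L,\epsilon)$-incoherent, that $1\le D\le\epsilon^2L/(8\Lambda)$, and that
\begin{equation}
\label{EqnHyp}
\sum_i\nF{P_{\cE_J}p_i}^2\ge(1-\epsilon)|J|-D\qquad\text{for every set $J$ of terms.}
\end{equation}
Then all but at most $D/\epsilon$ of the terms can be matched with distinct indices, each term being near its index.
\end{lemma}

From now on $\epsilon$ denotes this constant. A term that is near $i$ is a multiple of
\begin{equation}
\label{EqnExpand}
(b_i+b_i')\otimes(c_i+c_i')=p_i+\tau_i+\rho_i,\qquad
\tau_i=b_i'\otimes c_i+b_i\otimes c_i',\quad\rho_i=b_i'\otimes c_i',
\end{equation}
where $b_i'\perp b_i$ and $c_i'\perp c_i$. Put $\theta_i^2=\|b_i'\|^2+\|c_i'\|^2$. Let $\mu$ be an upper bound on $|\langle b_i,b_l\rangle|$ and $|\langle c_i,c_l\rangle|$ for $i\ne l$. We have $\langle\tau_i,p_i\rangle=0$, and $|\langle\tau_i,p_l\rangle|\le\mu(|\langle b_i',b_l\rangle|+|\langle c_i',c_l\rangle|)$ for $l\neq i$. Hence
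\begin{equation}
\label{EqnTangent}
\nF{\tau_i}=\theta_i\le\tfrac14,\qquad\nF{\rho_i}\le\tfrac12\theta_i^2,\qquad
\sum_l\langle\tau_i,p_l\rangle^2\le2\mu^2\Lambda\,\theta_i^2 .
\end{equation}

\subsection{Two orthonormal bases}

Let $t=2n$. Let $b_1,\ldots,b_n$ be the standard basis of $\RR^n$, let $b_{n+1},\ldots,b_t$ be the columns of an orthogonal matrix $U$, and set $c_i=b_i$. The matrices $p_i$ of each basis sum to the identity, so $\chi=(1,\ldots,1,-1,\ldots,-1)$ lies in $\cN$. Part (a) of the next lemma is a familiar property of random bases, in the spirit of \cite{Kas77}.

\begin{lemma}
\label{LemBases}
For large $n$ there are $U$ and an integer $L\ge cn$ such that:
\begin{enumerate}
\item[(a)] the Gram matrix of any $L$ of the $b_i$ has its eigenvalues in $[1-\epsilon,1+\epsilon]$;
\item[(b)] $\sum_{i\ne l}\langle p_i,p_l\rangle^2\le20$;
\item[(c)] if $\sum_i\lambda_ip_i$ has rank $r$ and $5r+4\le L$, then for some $a\in\RR$ the vector $\lambda-a\chi$ has exactly $r$ nonzero entries.
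\end{enumerate}
\end{lemma}

For $A>0$, let $Z_A$ be the tensor with slices
$$
Ap_1,\ \ldots,\ Ap_{t-k},\ \ t^{-1/2}H(\chi).
$$
Then $Z_A\in\Theta(t)$ by \eqref{EqnBorder}. Dropping the last slice shows that $\sigma_{t-k}(Z_A)\le1$. The last slice comes for free once all $k$ missing matrices $p_i$ are supplied. The next result says that with one term fewer, almost none of it can be captured.

\begin{theorem}
\label{ThmBases}
If $t$ is large and $1\le k\le ct$, then $\liminf_{A\to\infty}\sigma_{t-1}^2(Z_A)\ge1-Ck/t$.
\end{theorem}

Theorem~\ref{ThmStagnation} follows, after adjusting $c$ and $C$, by taking $A$ large and replacing $Z_A$ with a sufficiently close tensor of rank at most $t$. Its rank is exactly $t$ because $\sigma_{t-1}>0$.

\subsection{A construction from Reed--Solomon codes}

For Theorem~\ref{ThmLower} we cannot hold the terms in place with a large weight $A$. Instead we make each $p_i$ a combination of the others with uniformly small coefficients, so that it can be rebuilt from noisy copies of them. The use of a code with limited independence for such a purpose is modelled on the pseudorandom triangle-free graphs of \cite{Alon94}.

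\begin{lemma}
\label{LemRS}
For every large prime $q$ there are unit vectors $b_i,c_i\in\RR^{q^4}$, $1\le i\le t=q^5$, such that:
\begin{enumerate}
\item[(a)] $|\langle b_i,b_l\rangle|\le\mu:=Cq^{-2}$ for $i\ne l$, and $\sum_ib_ib_i^\top\preceq\Lambda I$ with $\Lambda:=Cq$, and likewise for the $c_i$;
\item[(b)] $\dim\cN=q^2$, every diagonal entry of $P_\cN$ equals $q^{-3}$, and the nonzero eigenvalues of the Gram matrix of the $p_i$ are $1+o(1)$, uniformly as $q\to\infty$;
\item[(c)] for each $i$ there is $x\in\cN$ with $x_i=1$ and $|x_l|\le4/q$ for all $l\ne i$.
\end{enumerate}
\end{lemma}

Let $Z_*$ be the tensor whose $t$ slices are an orthonormal basis of $\cV$ together with $q^{3/2}$ times an orthonormal basis of $\cH$. Then $Z_*\in\Theta(t)$ and $t\le\nF{Z_*}^2\le2t$. In the next result $Z_*$ may be padded with zeros.

\begin{theorem}
\label{ThmRS}
There is a constant $c_1>0$ such that the following holds for large $q$, with $D=c_1q^{1/3}$. Suppose that $\nF{Y-Z_*}^2\le D$ and that $Y$ has a spanning family with $s\le t$ terms and span $\cE$. Then
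$$
\nO{P_\cE^\perp P_{\cE_*}}\le1/5 .
$$
In particular, $s=t$.
\end{theorem}

Hence $\sigma_{t-1}^2(Z_*)\ge D=c_1t^{1/15}$. Theorem~\ref{ThmLower} follows on replacing $Z_*$ with a sufficiently close tensor of rank at most $t$.

\section{Proofs}
\label{SecProofs}

\subsection{Proofs of the general results}

We prove Theorems~\ref{ThmUpper} and \ref{ThmPGDUpper}, and then deduce Theorem~\ref{ThmPGDLower} from Theorem~\ref{ThmRS}.

\subsubsection{Proof of Theorem~\ref{ThmUpper}}

The plan is to squeeze many terms into a space so small that their sum has lower rank. Write $s_j(G)$ for the $j$th largest singular value of a matrix $G$, with $s_j(G)=0$ beyond its rank.

\begin{lemma}
\label{LemSqueeze}
Let $G$ be a matrix with $d$ rows, let $\mathcal A\subset\RR^d$ be a subspace of dimension at most $m$, and let $h\le m$. There is a $d\times d$ matrix $\Pi$ with $\dim\Pi\mathcal A\le h$ and $\nF{\Pi G-G}^2\le\sum_{h<j\le m}s_j^2(G)$.
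\end{lemma}

\begin{proof}
Let $G^+$ be the pseudo-inverse and $\cW=G^+\mathcal A$, a subspace of the row space of $G$. Let $\cW'\subset\cW$ be spanned by all but the top $h$ right singular vectors of the restriction $G|_\cW$. Put $\Pi=GP_{\cW'}^\perp G^+$. Then $\Pi\mathcal A=GP^\perp_{\cW'}\cW$ has dimension at most $h$, and $G-\Pi G=GP_{\cW'}$. The bound follows from $s_j(G|_\cW)\le s_j(G)$.
\end{proof}

By continuity we may assume that $Z$ is a sum of $t$ tensors of rank at most one. The squared singular values of the $N$ matricizations sum to $N\nF Z^2$. The intervals $(h,h^N]$ with $h=(2r)^{N^l}$, $0\le l<M$, are disjoint. So for one of them, with $m=h^N\le t$,
$$
\sum_{n=1}^N\epsilon_n^2\le\frac NM\nF Z^2,\qquad\text{where }\ \epsilon_n^2=\sum_{h<j\le m}s_j^2(\mathcal M_n(Z)).
$$
Let $\mathcal A_n$ be the span of the mode-$n$ factors of the first $m$ summands. Set $Z_0=Z$. Obtain $Z_n$ from $Z_{n-1}$ by applying in mode $n$ the matrix that Lemma~\ref{LemSqueeze} gives for $\mathcal M_n(Z_{n-1})$ and $\mathcal A_n$. The vector of singular values is $1$-Lipschitz in the Frobenius norm (Mirsky's inequality), so
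$$
\nF{Z_n-Z_{n-1}}\le\epsilon_n+\nF{Z_{n-1}-Z}.
$$
Therefore $\nF{Z_N-Z}\le\sum_n2^{N-n}\epsilon_n$. By Cauchy--Schwarz, $\nF{Z_N-Z}^2\le N4^N\nF Z^2/M$.

The first $m$ summands of $Z_N$ lie in a tensor product of $N$ spaces of dimension at most $h$. Their sum therefore has rank at most $h^{N-1}\le m-r$. Hence $Z_N$ has rank at most $t-r$, which completes the proof.

\subsubsection{Proof of Theorem~\ref{ThmPGDUpper}}

Let $\alpha=1/(4\kappa)$, $G=\widehat T_k-\eta\nabla f(\widehat T_k)$ and $\Delta=\widehat T_{k+1}-T\in\Theta(t+r)$. Write $\Delta=\Delta'+R$, where $\Delta'=P_{\Theta(t-r)}(\Delta)$. Since $\Theta(t-r)$ is a cone, $R\perp\Delta'$. Apply Theorem~\ref{ThmUpper} with $2r$ in place of $r$ and $M=\lceil N4^N\alpha^{-3}\rceil$. For a suitable $C_N$ this gives $\nF R^2\le\alpha^3\nF\Delta^2$.

Set $W=\alpha\Delta'+R$. The tensor $\widehat T_{k+1}-W=T+(1-\alpha)\Delta'$ belongs to $\Theta(t)$, so it is no closer to $G$ than $\widehat T_{k+1}$ is. Expanding the squares,
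$$
2\langle G-T,W\rangle\ge2\langle\Delta,W\rangle-\nF W^2=(2\alpha-\alpha^2)\nF{\Delta'}^2+\nF R^2\ge(2\alpha-\alpha^2)\nF\Delta^2 .
$$
Moreover $W\in\Theta(2t)$ and $\nF W\le\alpha(1+\alpha/2)\nF\Delta$.

Next, $G-T=(I-\eta\bar H)(\widehat T_k-T)-\eta\nabla f(T)$, where $\bar H$ is the average Hessian on the segment from $T$ to $\widehat T_k$. This segment and the span of $W$ and $\widehat T_k-T$ lie in $\Theta(4t)$. On that span the symmetric form $I-\eta\bar H$ therefore has norm at most $1-1/\kappa$. If $Q$ denotes the supremum in the theorem, we obtain
$$
\langle G-T,W\rangle\le B\nF W,\qquad B=(1-1/\kappa)\nF{\widehat T_k-T}+\eta Q .
$$
Combining these bounds gives
$$
\nF\Delta\le\frac{2+\alpha}{2-\alpha}B\le\Big(1+\frac1{2\kappa}\Big)B\le\Big(1-\frac1{2\kappa}\Big)\nF{\widehat T_k-T}+2\eta Q .
$$
Summing the geometric series completes the proof.

\subsubsection{Proof of Theorem~\ref{ThmPGDLower}}

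Add one coordinate to each mode of $Z_*$, with unit vector $e$. Let $\gamma=\sqrt D/3$ and
$$
Z'=Z_*+\gamma\,e\otimes e\otimes e,\qquad X=P_{\Theta(t)}(Z'),\qquad R=Z'-X .
$$
Since $Z_*\in\Theta(t)$, we have $\nF R\le\gamma$ and $\nF{X-Z_*}\le2\gamma<\sqrt D$. Since $\Theta(t)$ is a cone, $R\perp X$ and $\nF X\le\nF{Z'}\le2\sqrt t$.

We first show that $X$ misses most of the new entry. Theorem~\ref{ThmRS} applies to every $Y$ of rank at most $t$ that is close enough to $X$. The spaces $\cE$ and $\cE_*$ then have equal dimension, so $\nO{P_{\cE_*}^\perp P_\cE}=\nO{P_\cE^\perp P_{\cE_*}}\le1/5$. The new slice of $Y$ lies in $\cE$ and has norm at most $\nF{Y-Z_*}$, while $e\otimes e\perp\cE_*$. Hence $|\langle Y,e\otimes e\otimes e\rangle|\le\nF{Y-Z_*}/5$. Letting $Y\to X$,
$$
|\langle X,e\otimes e\otimes e\rangle|\le2\gamma/5,\qquad\langle R,e\otimes e\otimes e\rangle\ge3\gamma/5 .
$$

We now turn $X$ into a fixed point, following the idea behind Theorem 2 of \cite{LB18}. Let $T=\sqrt t\,e\otimes e\otimes e$ and $\Delta=T-X$. Since $\nF X\ge\sqrt t-2\gamma$ and $\gamma=o(\sqrt t)$, for large $q$ we have
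$$
\nF T\le\nF\Delta\le3\sqrt t,\qquad\langle R,\Delta\rangle\ge3\gamma\sqrt t/5 .
$$
The hypothesis on $\kappa$ can be written as $\kappa\ge90\sqrt t/\gamma$. So $v=R/2-\Delta/\kappa$ satisfies $\nF v\le\gamma$ and $\langle v,\Delta\rangle\ge\gamma\sqrt t/5$. Regard tensors as vectors, let $P$ be the projection onto $\spn\{v,\Delta\}$, and define
$$
\Sigma=\kappa^{-1}P+\frac{vv^\top}{\langle v,\Delta\rangle}+(I-P).
$$
The middle term has norm at most $5\gamma/\sqrt t=o(1)$, so $\kappa^{-1}I\preceq\Sigma\preceq I$. Also $\Sigma\Delta=R/2$, and hence
$$
X-\eta\nabla f(X)=X+(\eta/2)R .
$$
For $0<\eta<2$ this point lies strictly between $Z'$ and its nearest point $X$. Its unique nearest point in $\Theta(t)$ is therefore $X$. Taking $\widehat T_0=X$ completes the proof.

\subsection{Proofs of results in Section~\ref{SecExamples}}

\subsubsection{Proof of Lemma~\ref{LemMatch}}

For a typical index $i$, we show that the event that a random set of terms nearly spans $p_i$ does not have a sharp threshold. A single term must then have a large influence on this event, and that term is near $i$. Dividing the terms between two modes is a device from the uniqueness theory that began with \cite{Kru77}. The search for a decisive term is in the spirit of the robust form of Arrow's theorem due to \cite{Kal02}.

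We use the following consequence of Corollary 1.2 of \cite{Tal94}, which extends the theorem of \cite{KKL88}.

\begin{quote}
Let $J$ contain each element of a finite set independently with probability $\pi$. Let $h(\pi)$ be the probability that $J$ belongs to a given increasing family. Let $\iota$ be the maximum over $j$ of the probability that $J\cup\{j\}$ belongs to the family and $J\setminus\{j\}$ does not. If $1/4\le\pi\le1/2$, then $h'(\pi)\ge c\,h(\pi)\{1-h(\pi)\}\log(1/\iota)$.
\end{quote}

By incoherence, a term is near at most one index. For each index that has a near term, choose one such term as its representative. Suppose, for a contradiction, that at least $m_0=\lceil D/\epsilon\rceil$ terms are not representatives. Let $J_0$ consist of $m_0$ of them, together with the representatives of the indices they are near. Put $m=|J_0|$. Then $D/\epsilon\le m\le2m_0\le4D/\epsilon$, and at most $m-m_0\le m/2$ indices have a near term in $J_0$. We show that more than $m/2$ do.

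\emph{Step 1: two inequalities.} For $J\subset J_0$ define
$$
F_i(J)=\nF{P_{\cE_J}p_i}^2,\qquad\beta_i(J)=\|P_{\cB_J}b_i\|^2,\qquad\gamma_i(J)=\|P_{\cC_J}c_i\|^2 .
$$
These increase with $J$. We have $\cE_J\subset\cB_J\otimes\cC_J$, and $\cE_{J\cup J'}$ is orthogonal to $\cB_J^\perp\otimes\cC_{J'}^\perp$. Therefore
\begin{equation}
\label{EqnSplit}
F_i(J)\le\beta_i(J)\gamma_i(J),\qquad1-F_i(J\cup J')\ge\{1-\beta_i(J)\}\{1-\gamma_i(J')\}.
\end{equation}

\emph{Step 2: the $F_i$ are nearly Boolean.} Let $I=\{i:\beta_i(J_0)>\epsilon/\Lambda\}$. If $I$ contained $L$ indices, summing over them would give $L\epsilon/\Lambda<(1+\epsilon)m\le8D/\epsilon$, contrary to the hypothesis. So $|I|<L$. Also
$$
\sum_{i\notin I}F_i(J)\le\frac\epsilon\Lambda\sum_i\gamma_i(J)\le\epsilon m .
$$
By \eqref{EqnHyp} and incoherence, every $J\subset J_0$ now satisfies
$$
\sum_{i\in I}F_i(J)\ge|J|-3\epsilon m,\qquad
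\sum_{i\in I}\beta_i(J)\le|J|+\epsilon m,\qquad
\sum_{i\in I}\gamma_i(J)\le|J|+\epsilon m .
$$
Hence the gaps $G_i=\beta_i+\gamma_i-2F_i$ satisfy $\sum_{i\in I}G_i(J)\le8\epsilon m$. The first inequality in \eqref{EqnSplit} gives
$$
G_i\ge\max(\beta_i,\gamma_i)-F_i,\qquad G_i\ge2\sqrt{F_i}-2F_i\ge F_i(1-F_i).
$$
Call $i\in I$ \emph{on} for $J$ if $F_i(J)\ge0.99$, \emph{off} if $\beta_i(J),\gamma_i(J)\le0.01$, and \emph{undecided} otherwise. An undecided index has $G_i\ge1/400$: use the first bound if $F_i<0.005$ and the second otherwise. The second bound also shows that $F_i$ is within $100G_i$ of the indicator of being on. Put $\epsilon'=3200\epsilon$. Then for every $J\subset J_0$,
\begin{equation}
\label{EqnCount}
\#\{\text{undecided}\}\le\epsilon'm,\qquad\big|\#\{\text{on}\}-|J|\big|\le\epsilon'm .
\end{equation}

\emph{Step 3: most thresholds are coarse.} Let $I_0$ be the set of indices that are on for $J_0$, so $|I_0|\ge(1-\epsilon')m$. Let $J$ contain each element of $J_0$ independently with probability $\pi$. Let $h_i(\pi)$ and $u_i(\pi)$ be the probabilities that $i$ is on and undecided for $J$.

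By \eqref{EqnSplit}, an index that is on for $J\cup J'$ cannot be off for both $J$ and $J'$. Splitting a random set of density $2\pi$ at random into two sets of density $\pi$ therefore gives
\begin{equation}
\label{EqnDouble}
h_i(2\pi)\le2h_i(\pi)+2u_i(\pi).
\end{equation}
For $i\in I_0$ we have $h_i(1)=1$, so $v_i:=h_i(\frac12)+u_i(\frac12)-\frac12\ge0$. By \eqref{EqnCount}, $\sum_{I_0}v_i\le3\epsilon'm$, and $\sum_{I_0}u_i(\pi)\le\epsilon'm$ for all $\pi$. Thus the nonnegative numbers
$$
w_i=v_i+u_i(\tfrac12)+u_i(\tfrac14)+4\int_{1/4}^{1/2}u_i(\pi)\,d\pi
$$
sum to at most $6\epsilon'm$ over $I_0$. If $\epsilon$ is small, more than $m/2$ indices $i\in I_0$ have $w_i\le24\epsilon'$.

\emph{Step 4: an influential term is near $i$.} Fix such an $i$. Then $|h_i(\frac12)-\frac12|\le24\epsilon'$, and $h_i(\frac14)\ge\frac14-36\epsilon'$ by \eqref{EqnDouble}. For small $\epsilon$ we thus have $\frac15\le h_i\le\frac35$ on $[\frac14,\frac12]$. The averages of $h_i'$ and $u_i$ over this interval are at most $4$ and $24\epsilon'$. So the interval contains a point $\pi$ with $h_i'(\pi)\le12$ and $u_i(\pi)\le72\epsilon'$.

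By Talagrand's inequality there is $j\in J_0$ such that, with probability at least an absolute constant $c_0$, the index $i$ is on for $J\cup\{j\}$ but not for $J\setminus\{j\}$. The probability that it is undecided for $J\setminus\{j\}$ is at most $u_i(\pi)/(1-\pi)\le144\epsilon'$. Choose $\epsilon$ so that $144\epsilon'<c_0$. Then there is a set $J$ such that $i$ is off for $J$ and on for $J\cup\{j\}$. Now \eqref{EqnSplit} gives $0.99\{1-\gamma_i(\{j\})\}\le0.01$, and the same bound holds for $\beta_i(\{j\})$ by symmetry. So term $j$ is near $i$. This yields the contradiction and completes the proof.

\subsubsection{Proof of Theorem~\ref{ThmBases}}

\begin{proof}[Proof of Lemma~\ref{LemBases}]
Draw $U$ from the Haar measure. For fixed unit vectors $x,y$, the probability that $|\langle x,Uy\rangle|>\epsilon/2$ is at most $2e^{-n\epsilon^2/8}$. Take a $\frac14$-net of size at most $9^L$ in the unit sphere of each $L$-dimensional coordinate subspace. If $L=\lceil cn\rceil$ with $c$ small, a union bound shows that with probability $1-o(1)$ every $L\times L$ submatrix of $U$ has operator norm at most $\epsilon$. This gives (a).

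The sum in (b) equals $2\sum_{i,l}U_{il}^4$, whose mean is $6n/(n+2)$. So (b) holds with probability at least $0.7$.

For (c), write $\sum_i\lambda_ip_i=\Gamma+U\Gamma'U^\top$ with $\Gamma,\Gamma'$ diagonal. Then $U\Gamma'U^\top$ is the sum of a diagonal matrix and a symmetric matrix of rank $r$. Such sums form a semialgebraic set of dimension at most $n(r+1)$. If the eigenvalues of a symmetric matrix have multiplicity at most $\nu$, the orthogonal matrices that diagonalize it form a set of dimension at most $n(\nu-1)/2$. So the matrices $U$ that can occur with $\nu\le n-2r-3$ form a set of dimension at most $n(n-2)/2$, which has Haar measure zero.

Almost surely, then, for every such $\lambda$ there is $a$ such that $\Gamma'+aI$ has at most $2r+2$ nonzero entries. It follows that $\Gamma-aI$ has rank at most $3r+2$. Thus $\lambda-a\chi$ has at most $5r+4$ nonzero entries. By (a) the corresponding $b_i$ are linearly independent. The number of nonzero entries therefore equals the rank of $\sum_i(\lambda_i-a\chi_i)p_i$, which is $r$.
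\end{proof}

We turn to the theorem. The system $(b_i,c_i)$, $i\le t-k$, is $(2,L,\epsilon)$-incoherent, and we may take $\mu=\epsilon$. By (c) with $r=0$, the matrices $p_1,\ldots,p_{t-k}$ are linearly independent. Regard them as vectors, and let $\cV_1$ be spanned by the eigenvectors of $\sum_{i\le t-k}p_ip_i^\top$ with eigenvalue at least $1-\epsilon$. By (b), $\dim\cV_1\ge t-D$, where $D=k+20/\epsilon^2\le Ck$.

\emph{Step 1: passing to the limit.} Take a sequence $A\to\infty$ that attains the lower limit. Choose $Y_A$ of rank at most $t-1$ with $\nF{Y_A-Z_A}\le\sigma_{t-1}(Z_A)+1/A$, and choose a spanning family for each $Y_A$. Pass to a subsequence along which the number $s\le t-1$ of terms is constant, and along which the factors, all the subspaces $\cE_J$ and $\cB_J$, and the last slice of $Y_A$ converge. Call the limits $\bar\cE_J$, $\bar\cB_J$ and $H'$, and omit $J$ when it is the set of all terms.

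The space $\bar\cE_J$ has dimension $|J|$, lies in $\bar\cE$, and consists of matrices of rank at most $|J|$. The space $\bar\cE$ contains $H'$. Dividing the other slices by $A$ shows that it also contains $p_1,\ldots,p_{t-k}$. So $\cW=\bar\cE\cap\cV_1^\perp$ has dimension at most $D-1$.

\emph{Step 2: almost all terms converge to some $\pm p_i$.} For large $A$ we have $\tr(P_\cE P_{\cV_1}^\perp)\le D$. Hence, for every $J$,
$$
\sum_{i\le t-k}\nF{P_{\cE_J}p_i}^2\ge(1-\epsilon)\tr(P_{\cE_J}P_{\cV_1})\ge(1-\epsilon)|J|-D .
$$
Lemma~\ref{LemMatch} applies because $k\le ct$ with $c$ small. We may assume that the matching does not depend on $A$. Expand the limit of each matched term as in \eqref{EqnExpand}. Then $\tau_i+\rho_i\in\bar\cE$, and \eqref{EqnTangent} gives
$$
\nF{P_\cW\tau_i}^2=\nF{P_{\bar\cE}\tau_i}^2-\nF{P_{\cV_1}\tau_i}^2\ge\Big(1-\frac1{64}-8\epsilon^2\Big)\theta_i^2\ge\frac{\theta_i^2}2 .
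$$
Since $\Lambda=2$, the matrices $\tau_i/\theta_i$ with $\theta_i>0$ satisfy $\nF{\sum_ix_i\tau_i/\theta_i}^2\le4\|x\|^2$ for all $x$. The squared norms of their projections onto $\cW$ therefore sum to at most $4\dim\cW$. So at most $8D$ matched indices have $\theta_i>0$.

Let $I$ be the set of matched indices with $\theta_i=0$, and identify each of them with its term. Let $J_0$ be the set of the remaining terms, and $\ell=|J_0|$. Then
$$
\ell\le(8+1/\epsilon)D\le Ck,\qquad\ell+|I|=s\le t-1 .
$$
We take $c$ small enough that $10\ell+4\le L$.

\emph{Step 3: the remaining terms add only matrices of low rank.} Let $S=\{i\in I:b_i\in\bar\cB_{J_0}\}$ and $J=J_0\cup S$. By (a), $|S|\le\ell$. We claim that
\begin{equation}
\label{EqnDirect}
\bar\cE_J\cap\spn\{p_i:i\in I\setminus S\}=\{0\}.
\end{equation}
Suppose that a nonzero $G=\sum_i\lambda_ip_i$ lies in $\bar\cE_J$, with $\lambda$ supported on $I\setminus S$. Its rank is at most $|J|\le2\ell$. By (c), some $\lambda-a\chi$ has a support $S'$ with $|S'|\le|J|$.

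If $a\ne0$, then $S'$ contains every index outside $I\setminus S$. This gives $|S'|\ge t-|I|+|S|\ge|J|+1$, which is impossible. This is the step that distinguishes $t-1$ terms from $t$.

So $a=0$, and $S'$ is a nonempty subset of $I\setminus S$. For each $A$ the space $\cE_J$ is orthogonal to $\cB_{J_0}^\perp\otimes\cC_S^\perp$. Also $\cC_S$ converges to $\bar\cC=\spn\{c_i:i\in S\}$, because these $c_i$ are linearly independent. In the limit,
$$
\sum_{i\in S'}\lambda_i\,(P_{\bar\cB_{J_0}}^\perp b_i)\otimes(P_{\bar\cC}^\perp c_i)=0 .
$$
The second factors are linearly independent by (a). So $b_i\in\bar\cB_{J_0}$ for all $i\in S'$, contrary to the definition of $S$. This proves \eqref{EqnDirect}.

The two spaces in \eqref{EqnDirect} lie in $\bar\cE$, and their dimensions sum to $s$. Hence they span $\bar\cE$. So $H'$ is the sum of an element of $\cV$ and a matrix of rank at most $2\ell$. Project the columns onto $\spn\{g_i\}$. This annihilates $\cV$ and fixes $t^{-1/2}H(\chi)$, which has $n$ singular values equal to $n^{-1/2}$. By the Eckart--Young theorem,
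$$
\liminf_{A\to\infty}\sigma_{t-1}^2(Z_A)\ge\nF{t^{-1/2}H(\chi)-H'}^2\ge1-\frac{2\ell}n\ge1-\frac{Ck}t,
$$
which completes the proof.

\subsubsection{Proof of Theorem~\ref{ThmRS}}

\begin{proof}[Proof of Lemma~\ref{LemRS}]
We index the vectors by the $q^5$ polynomials $\phi\in\FF_q[X]$ of degree at most four. For $a\in\FF_q$ let ${\rm ev}_a(\phi)=\phi(a)$, and let ${\rm ev}_\infty(\phi)$ be the coefficient of $X^4$. Any five of these $q+1$ functionals are linearly independent. Call a linear functional \emph{exceptional} if it is a multiple of one of them. There are $1+(q+1)(q-1)=q^2$ exceptional functionals.

Say that an ordered quadruple of distinct $a_1,\ldots,a_4\in\FF_q$ \emph{represents} a functional $\xi$ if $\xi=\sum_ly_l\,{\rm ev}_{a_l}$ with all $y_l\ne0$. By independence, no quadruple represents an exceptional functional.

\emph{Step 1: counting representations.} Let $\xi$ be non-exceptional. For distinct $a_l$, it lies in the span of the ${\rm ev}_{a_l}$ if and only if
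$$
\Phi(a_1,\ldots,a_4):=\xi\Big(\prod_{l=1}^4(X-a_l)\Big)=0 .
$$
The polynomial $\Phi$ is symmetric, and $\Phi=\Phi_0-a_4\Phi_1$, where $\Phi_0$ and $\Phi_1=\xi(\prod_{l\le3}(X-a_l))$ depend only on $a_1,a_2,a_3$. The following polynomials in three variables are nonzero:
\begin{itemize}
\item $\Phi_1$, because $\xi$ is not a multiple of ${\rm ev}_\infty$;
\item $\Phi(\cdot,\cdot,\cdot,a)$ for each fixed $a$, because $\xi$ is not a multiple of ${\rm ev}_a$;
\item $\Phi(a_1,a_2,a_3,a_1)$, because $\xi\ne0$ and, for odd $q$, the products $(X-a_1)^2(X-a_2)(X-a_3)$ span all polynomials of degree at most four.
\end{itemize}
Each has degree at most four, and so has at most $4q^2$ zeros. Hence $\Phi=0$ has $q^3-O(q^2)$ solutions with distinct coordinates and $\Phi_1\ne0$, and each $a\in\FF_q$ occurs in at most $16q^2$ solutions. A solution with distinct coordinates and $\Phi_1=0$ also has $\Phi_0=0$, and hence $y_4=0$.

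It remains to discard the solutions in which some $y_l$ vanishes. These contain a triple whose evaluations span $\xi$. Two different expansions of $\xi$ must together involve at least six evaluations. So either $\xi$ has at most one expansion with support of size two or three, or all such expansions have disjoint supports of size three. In both cases there are at most $q$ unordered triples of this kind, and they lie in $O(q^2)$ quadruples. We conclude that $\xi$ is represented by $q^3+O(q^2)$ quadruples.

Partition $\FF_q$ into $S_1,\ldots,S_4$ by colouring its elements independently and uniformly. Let $r(\xi)$ be the number of quadruples in $S_1\times\cdots\times S_4$ that represent $\xi$. Its mean is $q^3/256+O(q^2)$, and changing one colour changes it by at most $16q^2$. By the bounded differences inequality, it deviates from its mean by more than $q^{8/3}$ with probability at most $2\exp(-q^{1/3}/128)$. So we can fix a partition with $|S_l|=(1+o(1))q/4$ for all $l$, and $r(\xi)=(1+o(1))q^3/256$ for all non-exceptional $\xi$.

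\emph{Step 2: the vectors.} Let $\{e_y\}$ be the standard basis of $\RR^{\FF_q}$, and let $\bar e$ be its average. Let $u_l(\phi)$ be the unit vector proportional to $\sum_{a\in S_l}e_a\otimes(e_{\phi(a)}-\bar e)$. Set
$$
b_\phi=u_1(\phi)\otimes u_2(\phi),\qquad c_\phi=u_3(\phi)\otimes u_4(\phi).
$$
With $\psi$ a nontrivial additive character of $\FF_q$,
$$
\langle u_l(\phi),u_l(\phi')\rangle=\frac{q\,\#\{a\in S_l:\phi(a)=\phi'(a)\}-|S_l|}{(q-1)|S_l|}=\mathbb E\,\psi\big(y_l\,{\rm ev}_{a_l}(\phi-\phi')\big),
$$
where the $a_l\in S_l$ and $y_l\in\FF_q\setminus\{0\}$ are independent and uniform. Distinct polynomials agree in at most four points, so this is $O(1/q)$ when $\phi\ne\phi'$. This gives $\mu$.

The Gram matrices of the $b_\phi$, the $c_\phi$ and the $p_\phi$ are translation invariant. Their eigenvectors are the characters $\psi\circ\xi$. For the $b_\phi$, the eigenvalue at $\xi$ is $t\,\mathbb P(y_1{\rm ev}_{a_1}+y_2{\rm ev}_{a_2}=\xi)$. At most one choice of $(a_1,a_2,y_1,y_2)$ gives $\xi$, so this is $O(q)$. The same holds for the $c_\phi$, which proves (a).

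For the $p_\phi$, the eigenvalue at $\xi$ is
$$
\frac{t\,r(\xi)}{(q-1)^4\prod_l|S_l|}.
$$
It is $0$ if $\xi$ is exceptional and $1+o(1)$ otherwise. Thus $\dim\cN=q^2$, and the diagonal of $P_\cN$ is constant by translation invariance. This proves (b).

Finally, fix $\phi$ and put $x_{\phi'}=(\#\{a\in\FF_q:\phi(a)=\phi'(a)\}-1)/(q-1)$. This is a sum of functions of single values $\phi'(a)$, and hence a combination of characters with exceptional $\xi$. So $x\in\cN$. Moreover $x_\phi=1$, and $|x_{\phi'}|\le3/(q-1)\le4/q$ for $\phi'\ne\phi$. This proves (c).
\end{proof}

We turn to the theorem. In this proof the constants $C$ do not depend on $c_1$, and $q$ is large enough that $1\le D\le q$. We first note that $\cH$ is nearly orthogonal to every matrix of low rank. Let $y$ be a unit vector, and let $x$ run over an orthonormal basis of $\cN$. By (a) and (b),
\begin{equation}
\label{EqnH}
\sum_x\|H(x)^\top y\|^2\le\Lambda\sum_x\sum_ix_i^2\langle y,g_i\rangle^2\le\Lambda q^{-3}=o(1).
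\end{equation}

\emph{Step 1: matching.} The slices of $Y$ lie in $\cE$, so
\begin{equation}
\label{EqnSlices}
\nF{P_\cE^\perp P_\cV}^2+q^3\nF{P_\cE^\perp P_\cH}^2\le D .
\end{equation}
Hence $\tr(P_\cE P_{\cE_*})\ge t-D$. This implies $s\ge t-D$. Since $s\le t$, it also implies $\nF{P_{\cE_*}^\perp P_\cE}^2\le D$.

For a set $J$ of terms, summing \eqref{EqnH} over an orthonormal basis of $\cB_J$ gives $\tr(P_{\cE_J}P_\cH)\le\Lambda q^{-3}|J|$. So $\tr(P_{\cE_J}P_\cV)\ge(1-\Lambda q^{-3})|J|-D$, and by (b),
$$
\sum_i\nF{P_{\cE_J}p_i}^2\ge(1-\epsilon/2)\tr(P_{\cE_J}P_\cV)\ge(1-\epsilon)|J|-D .
$$
By Gershgorin's theorem the system is $(\Lambda,L,\epsilon)$-incoherent with $L=\lfloor\epsilon/\mu\rfloor$, and $L/\Lambda$ is of order $q$. So Lemma~\ref{LemMatch} applies. The set $I$ of matched indices omits at most $D+D/\epsilon$ of the $t$ indices. For $i\in I$ we have $p_i+\tau_i+\rho_i\in\cE$, as in \eqref{EqnExpand}.

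\emph{Step 2: the total displacement is small.} Put $\vartheta^2=\sum_{i\in I}\theta_i^2$. Let $M_0$, $M_1$ and $M_2$ be the matrices whose columns are the vectorized $p_i$, $\tau_i$ and $\rho_i$, for $i\in I$. Then
$$
P_{\cE_*}^\perp(M_1+M_2)=P_{\cE_*}^\perp P_\cE\,(M_0+M_1+M_2).
$$
By \eqref{EqnTangent}, (b) and \eqref{EqnH}, $\nF{P_{\cE_*}\tau_i}=o(\theta_i)$ uniformly in $i$. So $\nF{P_{\cE_*}^\perp M_1}\ge3\vartheta/4$. Also $\nF{M_2}\le\vartheta/8$ and $\nO{M_0}\le2$. For a unit vector $x$,
$$
\Big\|\sum_ix_i\,b_i'\otimes c_i\Big\|_{\rm F}^2\le\sum_ix_i^2\|b_i'\|^2+\mu\sum_i\|b_i'\|^2 .
$$
The same bound holds for the other half of $\tau_i$, so $\nO{M_1}\le1+\sqrt{2\mu}\,\vartheta$. Altogether,
$$
\frac\vartheta2\le\nF{P_{\cE_*}^\perp P_\cE}\,\nO{M_0+M_1}\le\sqrt D\,\big(3+\sqrt{2\mu}\,\vartheta\big).
$$
Since $\mu D=o(1)$, this gives $\vartheta^2\le CD$. Set $\theta_i=1$ for $i\notin I$. Then $\sum_{i=1}^t\theta_i^2\le CD$.

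\emph{Step 3: no direction of $\cV$ is lost.} Let $W$ be a matrix with $W\perp\cE$ and $\nF W=1$. Define
$$
\zeta_i=\langle W,p_i\rangle,\qquad\omega_i^2=\|Wc_i\|^2+\|W^\top b_i\|^2 .
$$
For $i\in I$ we have $\zeta_i=-\langle W,\tau_i+\rho_i\rangle$, and for $i\notin I$ we have $|\zeta_i|\le1$. In both cases
\begin{equation}
\label{EqnZeta}
|\zeta_i|\le\theta_i\omega_i+\theta_i^2 .
\end{equation}
Since $\sum_i\omega_i^2\le2\Lambda$, Cauchy--Schwarz gives $\sum_i|\zeta_i|\le C\sqrt{Dq}$. The vector $\zeta$ is orthogonal to $\cN$, so by (c),
$$
\max_i|\zeta_i|\le\frac4q\sum_i|\zeta_i|\le C\sqrt{D/q}.
$$
Let $S$ consist of the $\lfloor1/\mu\rfloor$ indices with the largest $\omega_i$. By Gershgorin's theorem, $\sum_{i\in S}\omega_i^2\le4$. Hence $\omega_i^2\le8\mu$ outside $S$. Multiply \eqref{EqnZeta} by $|\zeta_i|$ and sum, treating $S$ and its complement separately:
\begin{align*}
\|\zeta\|^2&\le\max_i|\zeta_i|\Big(\sum_{i\in S}\theta_i\omega_i+\sum_i\theta_i^2\Big)+\sqrt{8\mu}\sum_i\theta_i|\zeta_i|\\
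&\le C\sqrt{D^3/q}+C\sqrt{\mu D}\,\|\zeta\| .
\end{align*}
With $D=c_1q^{1/3}$ this gives $\|\zeta\|^2\le Cc_1^{3/2}+o(1)$.

By (b), $\nF{P_\cV W}^2\le2\|\zeta\|^2$. By \eqref{EqnSlices}, $\nF{P_\cH W}^2\le D/q^3$. So $\nF{P_{\cE_*}W}\le1/5$ when $c_1$ is small and $q$ is large. As $W$ was an arbitrary unit vector of $\cE^\perp$, we have $\nO{P_\cE^\perp P_{\cE_*}}\le1/5$. In particular $P_\cE$ is injective on $\cE_*$, so $s\ge t$. This completes the proof.

\end{document}
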